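# Entropic Causal Inference: Sharp Stability and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference orients a pair of categorical variables by comparing two minimum entropy couplings. Compton, Kocaoglu, Greenewald and Katz began the study of these couplings under sampling noise. For variables with $n$ states, each of probability at least $\alpha$, they obtained an accuracy of three bits from $O(n^4\alpha^{-2}\log^3 n)$ samples. We determine the optimal number of samples up to constant factors. Estimating the minimum entropy of a coupling of $m$ unknown distributions within $\varepsilon$ takes

$$\Theta\!\left(\frac{n}{\varepsilon^2\log n}\,\log^2\frac1\varepsilon\,\log^2\min\Big\{m,\frac1\varepsilon\Big\}\right)$$

samples from each, for polynomially bounded $m$ and small $\varepsilon\ge n^{-1/50}$. Deciding the entropic causal direction with margin $\varepsilon$ takes $\Theta\big(n\log^4(1/\varepsilon)/(\alpha\varepsilon^2\log n)\big)$ samples, with no assumption on the mechanism or on the exogenous variable. We also find the modulus of continuity of the minimum coupling entropy in total variation. It stays bounded as the number of marginals grows, but changes from nearly linear to a square root.

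## 1 Introduction

The labels of a categorical variable have no order or geometry, so assumptions such as additive noise cannot be used to tell cause from effect. Entropic causal inference [9] measures instead how much randomness each explanation needs. Consider all models $Y=f(X,E)$, with $E$ independent of $X$, that reproduce the joint distribution. The least possible $H(E)$ is the entropy of a *minimum entropy coupling* of the conditionals $p(Y|x)$, and we denote it by $\mathrm{MEC}(Y|X)$. The method compares this number with $\mathrm{MEC}(X|Y)$.

In applications the conditionals must be estimated. Compton, Kocaoglu, Greenewald and Katz [6] were the first to study how the estimation error affects the coupling. When all marginal probabilities are of order $1/n$, their analysis uses $O(n^6\log^3n)$ samples and leaves an error of almost three bits. Their experiments indicated that far fewer samples should suffice.

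The difficulty is that a coupling must reproduce every marginal exactly, so errors in different marginals can add up. Take a distribution whose probabilities lie on $J$ well separated scales, each carrying mass $1/J$. Make $J$ more copies, and in the $c$-th copy split every state of scale $c$ into two halves. Each copy moves by only $1/(2J)$ in total variation. However, a common exogenous variable must now be refined at all scales, and its entropy rises by a constant.

We determine how far such errors can accumulate, both in the worst case and when they come from sampling. Our contributions are as follows.

- We find the modulus of continuity of MEC in total variation, as a function of the number of states, the number of marginals and the size of the perturbation (Theorem 1).
- We prove a stability bound in a Hellinger-type distance that does not depend on the number of states and is uniform in the number of marginals (Theorem 2).
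- We find the minimax sample complexity of estimating MEC, including all logarithmic factors (Theorem 3). For fixed accuracy it is $\Theta(n/\log n)$ per marginal, and it is attained in polynomial time.
- We find the minimax sample complexity of the entropic causal test over all joint distributions (Theorem 4). For fixed margin and balanced marginals it is $\Theta(n^2/\log n)$.

**Notation:** Logarithms are natural and $[n]=\{1,\dots,n\}$. For a nonnegative vector $y$, let $|y|=\sum_ky_k$ and $H(y)=\sum_ky_k\log(1/y_k)$. The binary entropy function is $h$, and

$$\psi(t)=t\log(e+1/t).$$

The function $\psi$ is increasing and concave. It satisfies $h(t)\le t\log(e/t)\le2\psi(t)$ on $(0,1]$ and $h\asymp\psi$ on $(0,1/2]$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that are absolute, or depend only on the exponent $A$ of Theorem 3. *With high probability* means with probability $1-o(1)$ as $n\to\infty$.

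## 2 Related Work

Kocaoglu et al. [9] introduced the framework and a greedy coupling algorithm. Identifiability for uniformly random mechanisms was proved for $H(E)=O(1)$ in [6] and for $H(E)=o(\log\log n)$ in [4]. For that random model, [6] also gives a different test, based on conditional entropies, which uses $O(n^2\log n)$ samples. Our results concern the coupling criterion itself and use no generative model.

Most work on minimum entropy couplings assumes that the marginals are known. Constant additive approximations appear in [2, 11, 5]. Approximation schemes were given by Compton [3] for a fixed number of marginals and by Wang [15] for any number. Qualitative continuity questions are studied in [10]. The closest quantitative result is Theorem 2 of [6]: changing every entry of $n$ marginals by at most $1/(n^2\log n)$ changes MEC by less than three bits, for large $n$. We know of no earlier minimax result for this quantity.

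We use three ideas from that literature. These are the remaining-mass bound for the greedy algorithm [5], the profile constraint of [5, 12], and the reconciliation of many packings through their counting functions, which appears as the common deletion rule in [15].

For a single distribution, entropy can be estimated from $\Theta(n/(\varepsilon\log n)+\log^2n/\varepsilon^2)$ samples [14, 8, 16]. In our range of $\varepsilon$, the sorted probability vector can be estimated in $\ell_1$ from $\Theta(n/(\varepsilon^2\log n))$ samples [7]. Like [14, 7], we fit a sorted distribution by linear programming. Theorem 1 shows that an $\ell_1$ guarantee is too weak for our purpose, so we prove a stronger one. Its proof uses the classical Poisson representation of the noncentral chi-square law and band-limited smoothing, as in Wasserstein deconvolution [1]. Other comparisons of Poisson and Gaussian mixtures are in [13]. Our lower bound uses moment-matching priors in the manner of [16].

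## 3 Stability of Minimum Entropy Couplings

Let $P=(p_1,\dots,p_m)$ be distributions on $[n]$, and let $\mathrm{MEC}(P)$ be the least entropy of a joint distribution with these marginals. We work with an equivalent packing problem.

**Definition 1.** A nonnegative vector $y$ *fits* $p$ if its entries, called *pieces*, can be assigned to the states of $p$, called *bins*, so that bin $j$ receives mass at most $p(j)$. A *seed* for $P$ is a probability vector that fits every $p_i$.

A seed is the law of an exogenous variable that generates each $p_i$ through a deterministic map. Hence $\mathrm{MEC}(P)$ is the least entropy of a seed [9], and a finite seed attains it. Relabeling the states of one marginal, or repeating a marginal, does not change it.

Let $\omega(n,m,\delta)$ be the supremum of $|\mathrm{MEC}(P)-\mathrm{MEC}(Q)|$ over all $P,Q$ with $\mathrm{TV}(p_i,q_i)\le\delta$ for every $i\in[m]$.

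**Theorem 1 (Modulus of continuity).** *Let $n,m\ge2$, $0<\delta\le1/2$ and $L=\log(en/\delta)$. Then*

$$\omega(n,m,\delta)\lesssim\delta L+\min\Big\{\psi(m\delta),\ \sqrt{\psi(\delta L)}\Big\}.$$

*For large $n$ and $\delta\ge n^{-1/2}$, the two sides have the same order.*

The term $\delta L$ is the usual modulus of entropy. The errors of different marginals add up at first, and then saturate at a square root. The proof is in Appendix A.

Sampling errors are more evenly spread than worst-case errors. To use this, define

$$d_r(p,q)=\Big(\frac1n\sum_{j=1}^n\big|\sqrt{np(j)}-\sqrt{nq(j)}\big|^r\Big)^{1/r}.$$

For $r=2$ this is the Hellinger distance.

**Theorem 2 (Dimension-free stability).** *Let $r\ge6$ and $0<d\le1$. If $d_r(p_i,q_i)\le d$ for all $i\in[m]$, then*

$$|\mathrm{MEC}(P)-\mathrm{MEC}(Q)|\lesssim\psi\big(d\cdot\min\{m,1/d\}^{1/r}\big).$$

The proof is in Appendix B. In particular, entrywise errors of $o(1/n)$ change MEC by $o(1)$, however many marginals there are.

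## 4 Entropic Causality with an Optimal Number of Samples

Let $N^*(n,m,\varepsilon)$ be the least $N$ for which some estimator, given $N$ independent samples from each $p_i$, returns $\mathrm{MEC}(P)$ within $\varepsilon$ with probability at least $2/3$, for every $P$.

**Theorem 3 (Sample complexity of minimum entropy coupling).** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed $A\ge1$, all large $n$, all $2\le m\le n^A$ and all $n^{-1/50}\le\varepsilon\le\varepsilon_0$,*

$$N^*(n,m,\varepsilon)\asymp\frac{n}{\varepsilon^2\log n}\,\log^2\frac1\varepsilon\,\log^2\min\Big\{m,\frac1\varepsilon\Big\}.$$

*The estimator in the upper bound succeeds with high probability.*

For fixed accuracy, polynomially many marginals cost the same order of samples per marginal as a single entropy. As $\varepsilon\to0$, even two marginals are harder than learning the sorted distribution in $\ell_1$.

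**Proof Sketch of Theorem 3.** The full proof is in Appendices C and D.

1. Randomize each count so that it becomes the absolute value of a Gaussian observation of $\sqrt{Np(j)}$.
2. Deconvolve by linear programming. This recovers each sorted marginal within $O(r\sqrt{n/(N\log n)})$ in $d_r$.
3. Apply Theorem 2 with $r\asymp\log\min\{m,1/\varepsilon\}$.
4. For the lower bound, let each of $J$ marginals merge its own class of pairs of states of a reference distribution. The reference is then an optimal seed.
5. Shrink the merged states by a fraction $w$. They make up only about $1/J$ of their marginal, and this lets us hide a value of $w$ that is larger by a factor of order $\log(J+1)$.
6. Show that every seed now pays for all the classes at once, at a cost of order $w\log(1/w)$.

The estimated marginals are computed in polynomial time. Wang [15, Theorem 1.1] finds a coupling of rational marginals with entropy within $\varepsilon$ of the minimum, in time $2^{\tilde O(1/\varepsilon^2)}$ times a polynomial in the input length. So for fixed $\varepsilon$ the whole estimator runs in polynomial time.

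We now turn to samples of a pair $(X,Y)$. The criterion of [6] is the sign of

$$G=\mathrm{MEC}(X|Y)-\mathrm{MEC}(Y|X).$$

The total entropy criterion of [9] is the sign of $G+H(Y)-H(X)$.

**Theorem 4 (Sample complexity of the entropic test).** *Let $n,\varepsilon$ be as in Theorem 3 and let $0<\alpha\le1/(2n)$. Consider all distributions on $[n]^2$ with $|G|\ge\varepsilon$ whose marginal probabilities are all at least $\alpha$. The number of samples necessary and sufficient to find the sign of $G$ with probability $2/3$ is*

$$\Theta\Big(\frac{n\log^4(1/\varepsilon)}{\alpha\,\varepsilon^2\log n}\Big).$$

*The same holds with $G+H(Y)-H(X)$ in place of $G$.*

The proof is in Appendix E. Two further consequences are proved in Appendix F. The first concerns the plug-in procedure of [6].

**Corollary 1.** *Let $\hat P$ consist of the empirical distributions of $N\ge2n\log(mn)$ samples from each marginal. With probability at least $1-2/(mn)$,*

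$$|\mathrm{MEC}(\hat P)-\mathrm{MEC}(P)|\lesssim\psi\big(\sqrt{n\log(mn)/N}\big).$$

*In particular, the finite sample identifiability theorem of [6, Theorem 3] holds with $O(\alpha^{-1}n\log n)$ samples.*

The second says that one can learn an exogenous distribution that is exactly valid for the unknown marginals.

**Corollary 2.** *In the range of Theorem 3, $O(n\log^4(1/\varepsilon)/(\varepsilon^2\log n))$ samples per marginal suffice to specify a distribution $\hat z$ that, with high probability, is a seed for the true $P$ and has $H(\hat z)\le\mathrm{MEC}(P)+\varepsilon$.*

## 5 Discussion

Theorem 4 gives the cost of evaluating the entropic criterion. Whether the criterion points to the true cause is a separate question, and any identifiability result that provides a margin can be combined with our upper bound. The lower bound is a worst case over joint distributions, so restricted models may need fewer samples.

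Theorem 1 also covers errors that do not come from sampling. Suppose that mislabeling or a weak confounder moves each conditional by at most $\delta$ in total variation. A margin $\varepsilon$ in $G$ survives if $\delta\log(en/\delta)\le c\,\varepsilon^2/\log(1/\varepsilon)$ for a small constant $c$.

We did not optimize the exponent $1/50$ or the constants, and we report no experiments. We leave open the exact rate for smaller $\varepsilon$ and for superpolynomial $m$.

## 6 Conclusion

We determined how sensitive minimum entropy couplings are to their marginals and how many samples are needed to estimate their entropy. This gives matching upper and lower bounds on the distribution-free sample complexity of entropic causal inference.

# Supplementary Material

## A Proof of Theorem 1

We use two identities, valid for vectors $v$ with entries in $[0,1]$ and for $\mu\le1$:

$$\int_0^1\sum_k\min(v_k,s)\frac{ds}s=H(v)+|v|,\qquad\int_0^1\min(\mu,ns)\frac{ds}s=\mu\log\frac{en}\mu.\tag{1}$$

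The first lemma is the greedy bound of [5]; see also [15, Lemma 2.1].

**Lemma 1.** *Suppose $y$ has mass $1-\mu$ and fits every $q_i$, leaving room $\rho_i(j)$ in bin $j$. Then*

$$\mathrm{MEC}(Q)\le H(y)+\int_0^1\max_i\sum_j\min(\rho_i(j),s)\frac{ds}s\le H(y)+\mu\log\frac{en}\mu.$$

*Proof.* Repeatedly select the bin with most room in each marginal, and add a piece whose size is the least of these amounts. Each step fills a bin, and the sizes of the new pieces do not increase. When the first piece of size at most $s$ is added, some marginal has room at most $s$ in every bin. So the total mass $\mu(s)$ of new pieces of size at most $s$ is at most $\max_i\sum_j\min(\rho_i(j),s)\le\min(\mu,ns)$. The entropy of the new pieces is $\int_0^1\mu(s)\,ds/s$. ∎

**Lemma 2.** *Pack a finite probability vector $z$ into $p$, and let $\Delta=H(z)-H(p)$. Write the largest piece in bin $j$ as $(1-\eta_j)p(j)$. For $0<w\le1/2$,*

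$$\sum_jp(j)\eta_j\le\Delta,\qquad\sum_{j:\eta_j\ge w}p(j)\le\frac{\Delta}{h(w)}.$$

*Proof.* We have $\Delta=\sum_jp(j)H_j$, where $H_j$ is the entropy of the normalized pieces in bin $j$. Always $H_j\ge-\log(1-\eta_j)\ge\eta_j$. If $\eta_j\ge w$, the normalized pieces are majorized by $(1-w,w)$, so $H_j\ge h(w)$. ∎

For the upper bound, by symmetry it suffices to bound $\mathrm{MEC}(Q)-\mathrm{MEC}(P)$. Let $z_1\ge z_2\ge\cdots>0$ be a finite optimal seed for $P$, and let $g_i(k)$ be the bin of $p_i$ that holds piece $k$.

**Step 1. Few marginals.** Let $\gamma_k=\max_i\big(1-q_i(g_i(k))/p_i(g_i(k))\big)_+$ and $y_k=(1-\gamma_k)z_k$. Then $y$ fits every $q_i$, and $\mu=\sum_k\gamma_kz_k\le m\delta$. Also

$$\rho_i(j)\le(q_i(j)-p_i(j))_++\sum_{g_i(k)=j}(z_k-y_k).$$

Since $\min(\cdot,s)$ is increasing and subadditive,

$$\sum_j\min(\rho_i(j),s)\le\min(\delta,ns)+\sum_k\min(z_k-y_k,s).$$

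By concavity, $H(y)+H(z-y)-H(z)=\sum_kz_kh(\gamma_k)\le h(\mu)$. Lemma 1 and (1) give

$$\mathrm{MEC}(Q)-H(z)\le\delta L+h(\mu)+\mu\le\delta L+3\psi(m\delta).$$

**Step 2. Any number of marginals.** Fix $0<w\le1/2$ and put $\beta=\delta/w$. We claim that

$$\mathrm{MEC}(Q)-H(z)\le3\psi(w)+10\beta L.\tag{2}$$

If $\beta>1/8$, this follows from Lemma 1 with $y=0$. Otherwise let $y=(1-w)z$, and remove from $y$ a vector $v$ of mass $4\beta$, taking the largest pieces first. Thus for some $k_0$ we have $v_k=y_k$ for $k<k_0$, $0<v_{k_0}\le y_{k_0}$, and $v_k=0$ for $k>k_0$.

We show that $y-v$ fits each $q_i$. Call bin $j$ *damaged* if $q_i(j)<(1-w)p_i(j)$, and call $k$ damaged if $g_i(k)$ is. Damaged bins have total $p_i$-mass at most $\beta$. Leave every undamaged piece $y_k-v_k$ in its old bin, where there is also room for a hole of size $v_k$. The damaged pieces of $y-v$ have total mass at most $\beta$, and each has size at most $y_{k_0}$.

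If $k_0$ is undamaged and $v_{k_0}\ge\beta$, they all fit in that one hole. Otherwise the holes with undamaged $k<k_0$ have total size at least $2\beta$, and each has size at least $y_{k_0}$. Put the damaged pieces into these holes in decreasing order, moving to the next hole whenever a piece does not fit. Each hole that is left behind is more than half full. So the holes cannot run out, and $y-v$ fits $q_i$.

A damaged bin has room at most $p_i(j)$. An undamaged bin has room at most $(q_i(j)-p_i(j))_++\sum_{g_i(k)=j}(wz_k+v_k)$. As $\beta+\delta+4\beta\le6\beta$,

$$\sum_j\min(\rho_i(j),s)\le\min(6\beta,ns)+\sum_k\min(wz_k,s).$$

The derivative of $x\log(1/x)$ is at least $-1$ on $(0,1]$, so $H(y-v)\le H(y)+4\beta$. Also $H(y)+H(wz)=H(z)+h(w)$. Lemma 1 and (1) now give (2).

Put $t=\delta L$. If $t>1/4$, take $w=1/2$, and (2) is $O(t)$. If $t\le1/4$, take $w=t/\sqrt{\psi(t)}\in[t,1/2]$. Then $\psi(w)\le\sqrt{\psi(t)}=\beta L$. This proves the upper bound.

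**Step 3. A family on which the errors add up.** Now let $n$ be large and $\delta\ge n^{-1/2}$, and redefine $t=\delta\log n\asymp\delta L$. Spreading mass $\delta$ from a point mass uniformly over the other states, in every marginal, shows that $\omega\gtrsim t$. This suffices if $t>1/4$. Otherwise put

$$w_0=\frac{t}{10\sqrt{\psi(t)}},\qquad J=\min\{m-1,\lfloor w_0/\delta\rfloor\},\qquad w=J\delta,\qquad u=\frac{\log n}{20J}.$$

Then $1\le J\le n^{0.3}$, $w\asymp\min\{m\delta,w_0\}$ and $u\ge\frac12\sqrt{\psi(t)}\ge2w$.

Let $p$ have $J$ classes of bins. Class $c$ consists of $n_c=\lceil\sqrt n\,e^{2uc}\rceil\le2n^{0.6}$ bins of size $x_c=1/(Jn_c)$. Since $u\ge n^{-1/2}$, we have $x_{c+1}\le e^{-u}x_c\le(1-w)x_c$. Obtain $q_c$ from $p$ by splitting every bin of class $c$ in proportions $(1-w,w)$. These distributions use fewer than $n$ states, and $\mathrm{TV}(p,q_c)=\delta$. Take $P=(p,\dots,p)$ and $Q=(q_1,\dots,q_J,p,\dots,p)$.

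**Step 4. Bounding its entropy from below.** Pack an optimal seed $z$ for $Q$ into $p$, with piece $k$ in bin $g(k)$. Then

$$\Delta=\mathrm{MEC}(Q)-\mathrm{MEC}(P)=\sum_kz_k\log\frac{p(g(k))}{z_k}.$$

Let $s_c=(1-w)x_c$, and let $\tau_c$ be the mass of pieces larger than $s_c$ that lie in class $c$. Lemma 2 gives $\sum_c\tau_c\ge(1-w)(1-\Delta/h(w))$.

Since $z$ fits $q_c$, its pieces of size at most $s_c$ have mass at least $(J-c+1)/J$. The classes $c,\dots,J$ of $p$ hold only $(J-c+1)/J-\tau_c$ of such mass. So at least $\tau_c$ of it lies in earlier classes. A piece $k$ in class $c'$ is counted for $c>c'$ only if $z_k\le e^{-u(c-c')}x_{c'}$, hence for at most $u^{-1}\log(x_{c'}/z_k)$ values of $c$. Thus $\sum_c\tau_c\le\Delta/u$.

The two bounds give $\Delta\ge\min\{h(w)/2,u/4\}$. Since $\psi(w_0)\gtrsim\sqrt{\psi(t)}$, we conclude that $\Delta\gtrsim\min\{\psi(m\delta),\sqrt{\psi(t)}\}$. ∎

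## B Proof of Theorem 2

Let $z$ be a finite optimal seed for $P$, with assignments $g_i$, and put $a_k=\sqrt{nz_k}$. Again it suffices to bound $\mathrm{MEC}(Q)-H(z)$.

**Step 1. An optimal seed has little mass in small pieces.** Suppose the pieces of size at most $s$ have mass $\mu>0$. Remove them and apply Lemma 1 to $P$. Optimality gives $\mu\log(1/s)\le\mu\log(en/\mu)$, so $\mu\le ens$. Consequently

$$\frac1n\sum_ka_k=\sum_k\frac{z_k}{a_k}\le\int_0^\infty\min(1,e/v^2)\,dv=2\sqrt e,\qquad\frac1n\sum_ka_k^2=1.\tag{3}$$

**Step 2. Shrinking the seed for one marginal.** For $j=g_i(k)$, let

$$a_{ik}=a_k\min\{1,\sqrt{q_i(j)/p_i(j)}\},\qquad d_{ik}=a_k-a_{ik}.$$

The vector $(a_{ik}^2/n)_k$ fits $q_i$, and

$$d_{ik}\le\sqrt{z_k/p_i(j)}\;\big|\sqrt{np_i(j)}-\sqrt{nq_i(j)}\big|.$$

Within a bin the ratios $z_k/p_i(j)$ sum to one. Since $r\ge2$, it follows that

$$\sum_kd_{ik}^r\le nd^r.\tag{4}$$

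**Step 3. One shrunken seed for all marginals.** Let $a_k^*$ be the minimum over $i$ of the $k$-th largest entry of $(a_{il})_l$, and let $y_k=(a_k^*)^2/n$. Then $y$ fits every $q_i$. The number of entries of $a$ above $x$ exceeds the number of entries of $a^*$ above $x$ by

$$D(x)=\max_i\#\{k:a_{ik}\le x<a_k\}.$$

Hence $\sum_k\phi(a_k)-\sum_k\phi(a_k^*)=\int_0^\infty\phi'(x)D(x)\,dx$ for every $C^1$ function $\phi$. Take $\phi(x)=x^2$ and $\phi(x)=x^2\log x^2$, and put $\mu=1-|y|$. We obtain $\mu=\frac1n\int2xD(x)\,dx$ and

$$H(y)+\mu\log\frac{en}\mu-H(z)=\frac1n\int_0^\infty2x(1+\log x^2)D(x)\,dx+\mu\log\frac e\mu.$$

Let $W(x)=x(1+x)^{1/4}$ and $I=\frac1n\int_0^\infty W(x)D(x)\,dx$. The first term on the right is at most a constant times $I$, and $\mu\le2I$. Lemma 1 gives $\mathrm{MEC}(Q)-H(z)\lesssim\psi(I)$. It remains to bound $I$ in two ways.

**Step 4. The bound $I\lesssim m^{1/r}d$.** Put $d_k^*=\max_id_{ik}$. As $W$ is increasing, $I\le\frac1n\sum_kW(a_k)d_k^*$. By (4), $\frac1n\sum_k(d_k^*)^r\le md^r$. The conjugate exponent $r'$ lies in $(1,6/5]$, so $W(x)^{r'}\lesssim x+x^2$. Hölder's inequality and (3) give the bound.

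**Step 5. The bound $I\lesssim d^{1-1/r}$.** Put $w=d^{1-1/r}$. For each $i$, (4) shows that the number of $k$ with $a_k>x$ and $d_{ik}>w\sqrt{1+a_k}$ is at most

$$n(d/w)^r(1+x)^{-r/2}\le nd(1+x)^{-3}.$$

Therefore

$$D(x)\le\#\{k:a_k-w\sqrt{1+a_k}\le x<a_k\}+nd(1+x)^{-3}.$$

Integrating against $W$ and using (3),

$$I\le\frac wn\sum_ka_k(1+a_k)+d\int_0^\infty(1+x)^{-7/4}dx\lesssim w.\qquad∎$$

## C Proof of Theorem 3: Upper Bound

Write $p^\downarrow$ for the decreasing rearrangement of $p$.

**Proposition 1.** *Let $n/\log n\le N\le n^{1.05}$. From $2N$ samples of $p$ one can compute, in polynomial time, a distribution $\hat p$ on $[n]$ such that, with probability $1-O(n^{-A-1})$,*

$$d_r(\hat p^\downarrow,p^\downarrow)\lesssim r\sqrt{\frac n{N\log n}}\qquad\text{for all integers }2\le r\le\log n.$$

We first deduce the upper bound. Let $r=6+\lceil\log\min\{m,1/\varepsilon\}\rceil$ and $d=c\,\varepsilon/\log(1/\varepsilon)$, where $c<1$ is a small constant. Take $N$ to be a large constant times $nr^2/(d^2\log n)$. For large $n$ this lies in the range of the proposition. By a union bound, with high probability all $m$ sorted estimates are within $d$ of the truth in $d_r$.

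Since $\min\{m,1/d\}\le c^{-1}\min\{m,1/\varepsilon\}^2$, Theorem 2 gives

$$|\mathrm{MEC}(\hat P)-\mathrm{MEC}(P)|\lesssim\psi\big(e^2c^{5/6}\varepsilon/\log(1/\varepsilon)\big)\lesssim\psi(c^{5/6})\,\varepsilon,$$

where we used $\psi(xy)\le2\psi(x)\psi(y)$. For small $c$ the error is at most $\varepsilon$. We now prove the proposition.

**Step 1. From counts to Gaussian observations.** Use a $\mathrm{Poi}(N)$ number of the samples. This number exceeds $2N$ with probability at most $e^{-N/3}$. The counts $N_j\sim\mathrm{Poi}(\theta_j^2)$ are independent, where $\theta_j=\sqrt{Np(j)}$. Draw $\Gamma_j$ independently from the Gamma law with shape $N_j+\frac12$ and scale one. For a standard normal $Z$ and $t\ge0$,

$$\mathbb Ee^{-t\Gamma_j}=(1+t)^{-1/2}e^{-t\theta_j^2/(1+t)}=\mathbb Ee^{-t(\theta_j+Z/\sqrt2)^2}.$$

So $V_j=\sqrt{\Gamma_j}$ has the law of $|\theta_j+Z/\sqrt2|$, and $\mathbb E\cos(\xi V_j)=e^{-\xi^2/4}\cos(\xi\theta_j)$.

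Set $B=\sqrt{(A+2)\log n}$, $T=\frac12\sqrt{\log n}$ and $\Phi(\xi)=e^{\xi^2/4}\sum_j\cos(\xi V_j)$. Let $\Xi$ be the set of multiples of $n^{-1/2}$ in $[0,T]$, and note that $e^{T^2/4}=n^{1/16}$. By the Gaussian tail bound and Hoeffding's inequality, with probability $1-O(n^{-A-1})$,

$$\max_j|V_j-\theta_j|\le B,\qquad\max_{\xi\in\Xi}\Big|\Phi(\xi)-\sum_j\cos(\xi\theta_j)\Big|\le n^{0.62}.$$

We assume this event from now on.

**Step 2. The linear program.** For each $j$, seek a probability vector $\pi_j$ on the nonnegative multiples of $1/n$ within $B+1$ of $V_j$, subject to

$$\sum_j\mathbb E_{\theta\sim\pi_j}\theta^2=N,\qquad\Big|\sum_j\mathbb E_{\theta\sim\pi_j}\cos(\xi\theta)-\Phi(\xi)\Big|\le n^{2/3}\quad(\xi\in\Xi).$$

The program is feasible: spread each $\theta_j$ over its two neighboring grid points, preserving the mean square. This changes each cosine sum by at most $T$. The remaining slack allows the coefficients of the inequalities to be rounded to rationals.

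Take a vertex of the feasible region. It has at most $n+1+|\Xi|$ nonzero variables, so all but at most $1+|\Xi|$ of the $\pi_j$ are point masses. Put $\hat\theta_j=(\mathbb E_{\pi_j}\theta^2)^{1/2}$ and $\hat p(j)=\hat\theta_j^2/N$. Replacing each $\pi_j$ by $\hat\theta_j$ changes a cosine sum by at most $2(1+|\Xi|)$. The cosine sums of $\theta$ and $\hat\theta$ are $\sqrt{nN}$-Lipschitz in $\xi$. Hence, for large $n$,

$$\max_j|\hat\theta_j-\theta_j|\le3B,\qquad\sup_{|\xi|\le T}\frac1n\Big|\sum_j\cos(\xi\hat\theta_j)-\sum_j\cos(\xi\theta_j)\Big|\le3n^{-1/3}.\tag{5}$$

**Step 3. Smoothing.** Let $S=\pm\theta_j$, with a uniform index and a uniform sign, and define $\hat S$ from $\hat\theta$ in the same way. The second part of (5) compares their characteristic functions.

Let $U_0$ be independent of both, with density proportional to $(\sin x/x)^{2r+2}$. The normalizing integral is at least $2^{-r}$, and $\int|x|^r(\sin x/x)^{2r+2}dx\le4$. So $U=(2r+2)U_0/T$ has $\|U\|_r\lesssim r/T$. Its characteristic function vanishes outside $[-T,T]$.

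By Fourier inversion and (5), the densities $f,\hat f$ of $S+U$ and $\hat S+U$ differ by at most $Tn^{-1/3}$ everywhere. Both have second moment $N/n+\mathbb EU^2\le2n^{1/20}$. Splitting at $|x|=n^{1/8}$ bounds their Wasserstein distance:

$$W_1(S+U,\hat S+U)\le\int|x|\,|f-\hat f|\le Tn^{-1/3+1/4}+4n^{1/20-1/8}\le n^{-1/15}.$$

**Step 4. Higher moments.** Let $Q_S$ denote the quantile function of $S$. On the line, the quantile coupling minimizes every $L^r$ distance, including $r=1$ and $r=\infty$. Therefore:

- $\|Q_S-Q_{S+U}\|_r$ and $\|Q_{\hat S}-Q_{\hat S+U}\|_r$ are at most $\|U\|_r$;
- $g=|Q_{S+U}-Q_{\hat S+U}|$ has $\|g\|_1\le n^{-1/15}$;
- $|Q_S-Q_{\hat S}|\le3B$, by (5).

Pointwise, $|Q_S-Q_{\hat S}|\le|Q_S-Q_{S+U}|+|Q_{\hat S}-Q_{\hat S+U}|+\min(3B,g)$. Using $e^{-x}\le1/x$, we get

$$\|Q_S-Q_{\hat S}\|_r\le2\|U\|_r+3Bn^{-1/(15r)}\le2\|U\|_r+\frac{45Br}{\log n}\lesssim\frac r{\sqrt{\log n}}.$$

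Finally, $d_r(\hat p^\downarrow,p^\downarrow)=\sqrt{n/N}\,\|Q_S-Q_{\hat S}\|_r$. ∎

## D Proof of Theorem 3: Lower Bound

Write $\mathsf D_x$ for the unit point mass at $x$.

**Step 1. Hiding an atom behind mass on one side of it.** The following lemma is a quantitative form of the classical fact that a band-limited function can be extrapolated from its past.

**Lemma 3.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. For each integer $R\ge1$ there is a signed measure $\sigma=\mathsf D_0+\sigma_1+\sigma_2$ on $\mathbb R$ such that:*

1. *$\int e^{i\xi t}\,d\sigma(t)=0$ for $|\xi|\le1$;*
2. *$\sigma_1$ is supported on $[-2\gamma R,-\gamma R]$ and $|\sigma_1|(\mathbb R)\le9^R$;*
3. *$\int(1+t^2)\,d|\sigma_2|(t)\le0.01$.*

*Proof.* Let $F(\zeta)=\sum_{l<R}\binom{2R}l\zeta^l(1-\zeta)^{2R-l}$. By the binomial theorem, $F-1$ involves only $\zeta^R,\dots,\zeta^{2R}$, and its coefficients have absolute sum at most $9^R$. Also $F=(1-\zeta)^RF_1$, where $F_1$ has degree at most $R$ and its coefficients have absolute sum at most $9^R$. Replacing $\zeta^l$ by $\mathsf D_{-\gamma l}$ turns $F$ into a measure $\mathsf D_0+\sigma_1$ with property 2.

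Fix a real even Schwartz function $v$ whose Fourier transform $\hat v$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\sigma_2$ have density $-(\mathsf D_0+\sigma_1)*v$. This gives property 1.

By Fourier inversion, $(1+t^2)^2|v^{(R)}(t)|\le\|(1-\partial_\xi^2)^2(\xi^R\hat v)\|_1\le C^R$ for an absolute constant $C$. Convolving with $\mathsf D_0-\mathsf D_{-\gamma}$ gives $-\gamma$ times an average of translates of the derivative. So the density of $\sigma_2$ is a signed mixture of translates of $v^{(R)}$, by at most $2R$, with total absolute weight at most $(9\gamma)^R$. Since $1+(t+s)^2\le2(1+t^2)(1+s^2)$, the integral in property 3 is at most $(C'\gamma)^R$ for an absolute constant $C'$. Take $\gamma$ small. ∎

Let $C_1$ be a large absolute constant, and set

$$J=\min\{m-1,\lfloor\varepsilon^{-1/2}\rfloor\},\qquad u=\frac1{12J},\qquad R=1+\lfloor\log_9J\rfloor,$$

$$w=\frac{C_1\varepsilon}{\log(1/\varepsilon)},\qquad b=\frac{2w}{\gamma R},\qquad K=\lceil20\log n\rceil.$$

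Then $R\asymp\log\min\{m,1/\varepsilon\}$ and $J\le n^{0.01}$. If $\varepsilon_0$ is small enough, then $b\le1$ and $w\le\min\{u,\varepsilon,0.01\}$. Define

$$x(t)=\big(1+bK\sin(t/K)\big)^2.$$

This map takes values in $[0,\Lambda]$, where $\Lambda=(1+K)^2$. It satisfies $x(0)=1$ and $x(t)\le2(1+t^2)$. It sends the support of $\sigma_1$ into $[(1-4w)^2,(1-w)^2]\subset[0.9,1-w]$.

For $l=1,2$, let $\beta_l^\pm$ be the images under this map of the positive and negative parts of $\sigma_l$. Put $\beta^\pm=\beta_1^\pm+\beta_2^\pm$. These measures have three properties.

**(a)** $\mathsf D_1+\beta^+$ and $\beta^-$ have equal moments of every order $0\le l\le K/2$. This holds because $x(t)^l$ has frequencies at most $2l/K\le1$.

**(b)** $\beta_1^\pm$ are supported on $[0.9,1-w]$ and have mass at most $9J$.

**(c)** $\beta_2^++\beta_2^-$ has mass at most $0.01$ and first moment at most $0.02$.

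**Step 2. The two priors.** For $c\in[J]$, let $a_c=\frac13+cu\in(\frac13,\frac5{12}]$ and $\pi_c=\mathsf D_{a_c}+\mathsf D_{1-a_c}$. Define

$$\nu_0=u\Big(\beta^++\sum_{c'}\pi_{c'}\Big),\qquad\nu_c=u\Big(\mathsf D_1+\beta^++\sum_{c'\ne c}\pi_{c'}\Big),\qquad\nu_c'=u\Big(\beta^-+\sum_{c'\ne c}\pi_{c'}\Big).$$

Each has mass less than one. Add an atom at zero to make it a probability measure. All of them have the same mean $\bar x\in[1/12,1]$. By (a), $\nu_c$ and $\nu_c'$ have equal moments up to order $K/2$.

Call a vector $x\in[0,\Lambda]^n$ *typical* for $\nu$ if its empirical distribution function is uniformly within $n^{-0.4}$ of that of $\nu$. By the Dvoretzky–Kiefer–Wolfowitz inequality, an i.i.d. vector is typical with probability at least $1-2e^{-2n^{0.2}}$. A typical vector has total mass within $\Lambda n^{0.6}$ of $n\bar x$.

Fix a vector $x^0$ that is typical for $\nu_0$. Independently for $c\in[J]$, draw the entries of $x^c$ i.i.d. from $\nu_c$ (the *null*) or from $\nu_c'$ (the *alternative*). Put $p_c=x^c/|x^c|$ and $P=(p_0,p_1,\dots,p_J)$, repeating $p_0$ to reach $m$ marginals. With high probability all the vectors are typical, and Steps 3 and 4 assume this. By Theorem 1, moving every marginal by at most $n^{-0.39}$ in total variation changes MEC, and each marginal entropy, by $o(\varepsilon)$.

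**Step 3. The value under the null.** In $x^0$, replace $un-O(n^{0.6})$ pairs of entries $(a_c,1-a_c)$ by $(1,0)$. The resulting distribution function is within $O(n^{-0.4})$ of that of $x^c$. So the two vectors, once sorted, are within $O(\Lambda n^{0.6})$ in $\ell_1$. After normalization, $p_0$ is a seed for itself and for all these merged vectors. Therefore

$$\mathrm{MEC}(P)\le H(p_0)+o(\varepsilon).\tag{6}$$

**Step 4. The value under the alternative.** Append to each of $x^0,\dots,x^J$ one entry, of size at most $2\Lambda n^{0.6}$, so that all have total mass $M=n\bar x+\Lambda n^{0.6}\le2n$. This moves the normalized vectors by at most $n^{-0.39}$. Take an optimal seed for the padded family, and measure its pieces in units of $1/M$. Let $\Delta$ be its entropy minus that of the padded $p_0$.

Set $s_c=(1-w)a_c$ and $s_c'=(1-w)(1-a_c)$. Then $0.3<s_c\le s_c'\le2s_c$ and $s_c+s_c'=1-w$. Give a piece of size $x$ the weight

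$$\phi_c(x)=\mathbb 1_{\{x>s_c\}}+\mathbb 1_{\{x>s_c'\}}.$$

Pieces of total weight at least $1$, $2$ or $3$ have total size more than $s_c$, $s_c'$ or $1-w$, respectively. So a bin of size $x\le1-w$ holds weight at most $\phi_c(x)$. Any bin of size $x$ holds weight at most $2x/s_c\le7x$. Since the seed fits $x^c$,

$$\sum_{\text{pieces}}\phi_c\le\sum_j\phi_c(x_j^c)+7\sum_jx_j^c\,\mathbb 1_{\{x_j^c>1-w\}}.\tag{7}$$

We have $\int\phi_c\,d\pi_c\ge3$. The signed measure $\beta^+-\beta^-$ has total mass $-1$, and $\phi_c=2$ on the supports of $\beta_1^\pm$. So (b) and (c) give

$$\int\phi_c\,d(\nu_0-\nu_c')\ge u(3-2-0.02),\qquad\int x\,\mathbb 1_{\{x>1-w\}}\,d\nu_c'\le0.02u.$$

Both integrands are monotone and bounded by $\Lambda$. By typicality, the corresponding sums over bins equal $n$ times the integrals, up to $O(\Lambda n^{0.6})=o(un)$. With (7), this yields

$$\sum_j\phi_c(x_j^0)-\sum_{\text{pieces}}\phi_c\ge un/2\qquad\text{for every }c\in[J].\tag{8}$$

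Now pack the seed into $x^0$, and write the largest piece in bin $j$ as $(1-\eta_j)x_j^0$. Let $\chi_j$ be the number of the $2J$ thresholds $s_c,s_c'$ that lie in $[(1-\eta_j)x_j^0,\,x_j^0)$. Summing (8) over $c$ gives $\sum_j\chi_j\ge n/24$. The thresholds lie in $(0.3,0.7)$ and are at least $u/2$ apart, so

$$\chi_j\le\mathbb 1_{\{\chi_j>0\}}+2\eta_jx_j^0/u.$$

Call a bin *irregular* if its size lies in $(0.3,0.9)$ and is none of the numbers $a_c,1-a_c$. These sizes form $2J+1$ intervals. By (c) and typicality, there are at most $0.01un+O(Jn^{0.6})\le n/48$ irregular bins.

Every other bin with $\chi_j>0$ has $x_j^0>0.3$ and $\eta_j\ge w$. This is clear if $x_j^0\ge0.9$. If $x_j^0=a$ is one of the numbers $a_c,1-a_c$, then the largest threshold below $a$ is $(1-w)a$, because $(1-w)(a+u)\ge a$.

Both parts of Lemma 2 now apply, and give

$$\frac n{48}\le\frac{4M\Delta}{h(w)}+\frac{2M\Delta}u.$$

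Hence $\Delta\ge\min\{h(w),u\}/576$. Here $h(w)\ge C_1\varepsilon$ and $u\ge\sqrt\varepsilon/12$. For large $C_1$ and small $\varepsilon_0$, we conclude that

$$\mathrm{MEC}(P)\ge H(p_0)+3\varepsilon.\tag{9}$$

**Step 5. The priors cannot be told apart.** Let $N=\lfloor c_0n/(b^2K)\rfloor$ for a small absolute constant $c_0$. Then $N\asymp nR^2/(w^2\log n)$, which is the order claimed in the theorem.

Put $\lambda=25N/n$, and suppose we observe independent counts $\mathrm{Poi}(\lambda x_j^c)$ for all $c\in[J]$ and $j\in[n]$. For typical vectors, the total count of each marginal has mean at least $2N$. Given the total, the counts are multinomial. So with high probability we can simulate $N$ samples from every $p_c$. As $p_0$ is fixed, it suffices to show that the laws of the counts under the two priors are $o(1)$ apart in total variation.

Let $\theta=\sqrt\lambda\,bK$ and $\lambda_0=(\sqrt\lambda+\theta)^2$. For small $c_0$ we have $16\theta^2\le K/(2e^2)$. The signed measure $\tau=\nu_c-\nu_c'$ is supported on the range of the map $x(t)$. On that range $\sqrt{\lambda x}\in[\sqrt\lambda-\theta,\sqrt\lambda+\theta]$, so $|\lambda x-\lambda_0|\le4\theta\sqrt{\lambda_0}$.

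Write $\mathsf P_s$ for the Poisson mass function with mean $s$. Direct summation gives

$$\sum_k\frac{\mathsf P_s(k)\mathsf P_{s'}(k)}{\mathsf P_{\lambda_0}(k)}=\exp\frac{(s-\lambda_0)(s'-\lambda_0)}{\lambda_0}.$$

Apply Cauchy–Schwarz, expand the exponential, and use the vanishing moments of $\tau$:

$$\Big\|\int\mathsf P_{\lambda x}\,d\tau(x)\Big\|_1^2\le\sum_{l\ge0}\frac{\big(\int(\lambda x-\lambda_0)^l\,d\tau\big)^2}{l!\,\lambda_0^l}\le4\sum_{l>K/2}\frac{(16\theta^2)^l}{l!}\le4\sum_{l>K/2}e^{-l}\le8n^{-10}.$$

Under either prior the $nJ$ counts are independent. Their joint laws are therefore within $O(Jn^{-4})=o(1)$.

By (6) and (9), an estimator with error at most $\varepsilon$ and success probability $2/3$ would identify the prior with probability $2/3-o(1)$. This is impossible, so $N^*>N$. ∎

## E Proof of Theorem 4

**Upper bound.** Let $N$ be the sample size from Appendix C for $m=n$ and accuracy $\varepsilon/5$. Draw $\lceil2N/\alpha\rceil$ samples of $(X,Y)$. By the Chernoff bound, with high probability every value of $X$ and every value of $Y$ occurs at least $N$ times. Given the observed values of $X$, the accompanying values of $Y$ are independent samples from the conditionals. So we can estimate $\mathrm{MEC}(Y|X)$ within $\varepsilon/5$, and likewise $\mathrm{MEC}(X|Y)$. The same applies to $H(X)$ and $H(Y)$, since $H(p)=\mathrm{MEC}(p,p)$. A union bound covers both criteria.

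**Lower bound.** Use the construction of Appendix D with $J=\lfloor\varepsilon^{-1/2}\rfloor$ on $n'=n-J$ states. It needs the lower bound on $\varepsilon$ only up to a constant factor, so it applies. Let $N$ be the sample size in its Step 5.

Draw two independent families $(p_c)_{c\in[J]}$ and $(p_c')_{c\in[J]}$ with the same reference $p_0$. Under the first hypothesis, the first family is null and the second is alternative. Under the second hypothesis the roles are exchanged. For $x,y\in[n']$ and $c\in[J]$, set

$$p(x,y)=\frac{1-2J\alpha}{n'}\,p_0(y-x\bmod n'),\qquad p(n'+c,y)=\alpha p_c(y),\qquad p(x,n'+c)=\alpha p_c'(x).$$

All other entries are zero. Every marginal probability is at least $\alpha$.

Suppose all the vectors are typical. Given $X=n'+c$, the law of $Y$ is $p_c$. Given $X=x\le n'$, it is within $O(J\Lambda/n)\le n^{-0.9}$ in total variation of a relabeling of $p_0$. The corresponding statements hold for $X$ given $Y$. By Theorem 1,

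$$G=\mathrm{MEC}(p_0,p_1',\dots,p_J')-\mathrm{MEC}(p_0,p_1,\dots,p_J)+o(\varepsilon).$$

By (6) and (9), $G\ge2\varepsilon$ under the first hypothesis and $G\le-2\varepsilon$ under the second. Both marginals are within $2J\alpha\le n^{-0.9}$ of the uniform law on $[n']$. So $H(Y)-H(X)=o(\varepsilon)$, and the total entropy criterion has the same sign as $G$, with margin at least $\varepsilon$.

Among $\lfloor N/(2\alpha)\rfloor$ samples, with high probability at most $N$ fall in each added row or column. The law of the main block is fixed. So the data can be simulated from $N$ samples of each $p_c$ and $p_c'$. By Step 5 of Appendix D, its laws under the two hypotheses are $o(1)$ apart, and no test succeeds with probability $2/3$ under both. ∎

## F Proofs of Corollaries 1 and 2

**Corollary 1.** The binary relative entropy of $a$ with respect to $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. The Chernoff bound therefore gives

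$$\mathbb P\big(|\sqrt{\hat p_i(j)}-\sqrt{p_i(j)}|>t\big)\le2e^{-Nt^2}.$$

Take $t^2=2\log(mn)/N$ and a union bound over $i,j$. Then apply Theorem 2 with $d=t\sqrt n$ and $r=6+\log m$. The argument also works if some marginals have more than $N$ samples.

With $O(\alpha^{-1}n\log n)$ joint samples, every conditional receives at least $4n\log n$ samples with high probability. So the plug-in estimate of $G$ has error $O(1)$. Under the assumptions of [6, Theorem 3], Theorem 1 of [6] gives $G=\Omega(\log\log n)$ with high probability, and the estimate has the correct sign. ∎

**Corollary 2.** Run the estimator of Appendix C with accuracy $\varepsilon/2$ and $r=6+\lceil\log(2/\varepsilon)\rceil$, and let $d$ be as there. Let $\mathcal Q$ be the set of all distributions within $d$, in $d_r$, of some $\hat p_i$. Apply Steps 1–3 and 5 of Appendix B to an optimal seed of $\hat P$, with all of $\mathcal Q$ as the target family.

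Two changes are needed because $\mathcal Q$ is infinite. First, $a_k^*$ becomes an infimum, which affects $D$ at only finitely many points. Second, we complete $y$ with the pieces $\frac\mu n(1-\frac1n)^l$ for $l\ge0$. These fit any remaining room of total mass $\mu$ on $n$ bins, when each is placed in turn in the bin with most room. Their entropy is $\mu\log(1/\mu)+\mu nh(1/n)\le\mu\log(en/\mu)$, as required.

We obtain a seed $\hat z$ for $\mathcal Q$ that depends only on $\hat P$ and satisfies $H(\hat z)\le\mathrm{MEC}(\hat P)+\varepsilon/2$. With high probability, every true $p_i$ is a relabeling of a member of $\mathcal Q$, and $\mathrm{MEC}(\hat P)\le\mathrm{MEC}(P)+\varepsilon/2$. ∎
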